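# What Gradient Truncation Leaves of Convexity in Differentially Private Regularized Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Private methods for heavy-tailed convex problems often pass each sample gradient through a bounded map before averaging. We ask what problem the resulting algorithm solves, and whether a better map could preserve convexity. With the coordinatewise Kamath and Holland estimators, proximal gradient descent plays a game among the coordinates. Every smooth game whose costs have positive curvature in the players' own variables arises exactly, even when the population risk is an isotropic quadratic. No other map preserves more. For every bounded, continuous, odd map tangent to the identity at zero, convexity reduces locally to a cone of linear inequalities of dimension at most the number of parameters, and the largest possible cones come from coordinatewise maps. For linear regression the ranking is reversed. Every map that turns some gradient off its own line makes the true coefficient vector unstable for some design, and finding a fixed point of the coordinatewise truncated lasso iteration is PPAD-hard.

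*Key words and phrases:* Gradient clipping, lasso, monotone operator, Nash equilibrium, robust mean estimation.

## 1. Introduction

Adding Gaussian noise to an average yields differential privacy (DP) only if each record has bounded influence. Heavy-tailed gradients must therefore be truncated. Xie et al. propose three versions of DP stochastic proximal gradient descent (SPGD) on this principle. Their Algorithm 1 clips the norm of each gradient. Their Algorithms 2 and 4 use the robust mean estimators of Kamath et al. (2020) and Holland (2019), which act on each coordinate separately.

The usual analysis treats truncation as an error and bounds its norm. This does not describe what the algorithm does at a given threshold. A natural guess, suggested by Huber regression, is that it minimizes a robust convex surrogate of the risk. If the known rules fail to do so, one might hope to design a rule that does.

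We work with the problem

$$\min_{\beta\in\mathbb R^p}\{L_{\mathcal D}(\beta)+g(\beta)\},\qquad L_{\mathcal D}(\beta)=\mathbb E_{z\sim\mathcal D}\,\ell(\beta,z),\tag{1.1}$$

where $p\ge2$, the loss $\ell(\cdot,z)$ is smooth and convex, and $g$ is a convex regularizer. Truncation by a map $\Psi$ replaces $\nabla L_{\mathcal D}$ with the *mean field*

$$V_{\mathcal D}(\beta)=\mathbb E_{z\sim\mathcal D}\,\Psi(\nabla\ell(\beta,z)).\tag{1.2}$$

Which vector fields have the form (1.2), and which $\Psi$ retains the most of convexity? We give three answers.

1. For a general rule $\Psi$, we give inequalities that every mean field satisfies and whose strict form is locally sufficient (Theorem 1). They are always implied by $p$ linear inequalities on the Jacobian, and coordinatewise rules are exactly the extremal case (Theorem 2). Consequently, every rule reproduces every smooth dynamical system in dimension $p-1$ on some convex problem (Corollary 1).

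2. For the Kamath and Holland estimators we obtain a global description. Fixed points are Nash equilibria of a convex game, and every smooth game with positive own curvature occurs (Proposition 1, Theorems 3 and 4).

3. For linear regression with a prescribed symmetric error density, every non-radial rule is unstable for some design (Theorem 5). With coordinatewise truncation, the lasso fixed-point problem is PPAD-hard (Theorem 6).

The proofs are collected in the supplementary material after Section 7.

## 2. Related Work

Near-optimal risk bounds for heavy-tailed private convex optimization are given by Asi et al. (2024) and, under pure DP, by Lowy (2026). Chen et al. (2020) and Koloskova et al. (2023) quantify the bias of norm clipping. These results concern the size of the error.

The closest structural result is due to Song et al. (2021). They show that norm clipping Huberizes a convex generalized linear loss, and that outside this class the clipped field need not be the gradient of a convex function. Asi et al. (2024) give an example in which a clipped step is not contractive. Contractivity underlies the privacy analysis of Altschuler and Talwar (2022), and Chien and Li (2024) obtain weaker bounds without it. We replace these counterexamples for one rule by a classification that assumes neither rotational symmetry nor monotonicity of the rule.

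Several of our ideas have precedents. Smale (1976) embedded arbitrary dynamics in competitive systems by perturbing a rank-one contraction, and Corollary 1 uses the same device. Lemma 1 uses the Fourier representation by ridge functions of Barron (1993). Convex games and their pseudo-gradients go back to Rosen (1965). Instability caused by coordinatewise signs is known in adaptive filtering (Sethares et al., 1988), and is a precursor of Theorem 5.

## 3. Preliminaries

### 3.1 Truncation rules

A *rule* is a bounded, continuous, odd map $\Psi:\mathbb R^p\to\mathbb R^p$ with $\Psi(a)=a+o(\|a\|)$ as $a\to0$. It is *radial* if $\Psi(a)\in\mathbb Ra$ for all $a$. It is *coordinatewise* if $\Psi(a)=(\psi(a_j))_j$ with $\psi$ nondecreasing. A map $G$ is *monotone* if $\langle G(a)-G(b),a-b\rangle\ge0$ for all $a,b$.

The algorithms of Xie et al. use three rules.

- Norm clipping, $\Psi(a)=a/\max\{1,\|a\|/C\}$, is radial.
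- The Kamath estimator projects each coordinate onto $[-\varrho/2,\varrho/2]$. It then takes the coordinatewise median of $q$ block means. For even $q$ we use the midpoint median.
- The Holland estimator applies $\psi(t)=s\,\mathbb E\,\phi(tW/s)$ to each coordinate and averages. Here $W\sim\mathcal N(1,1/\nu)$, and $\phi$ is the bounded, odd, nondecreasing, 1-Lipschitz function of Catoni and Giulini (2017), with $\phi'(0)=1$.

In the last case $\psi'(0)=\mathbb EW=1$. If $f_W$ is the density of $W$, then $\psi(t)=s\int_0^\infty\phi(tw/s)\{f_W(w)-f_W(-w)\}dw$. The weight is nonnegative, so $\psi$ is nondecreasing.

The definition also covers layerwise clipping, clipping in any norm, clipping of singular values, and continuous redescending rules.

### 3.2 The mean field of DP SPGD

Fix the thresholds, $q$, the step sizes and the number of iterations, and let the batch size grow. The privacy noise vanishes. By the uniform law of large numbers, each batch or block mean converges to $V_{\mathcal D}$ uniformly on the compact parameter space. Since the proximal map is nonexpansive, the iterates of all three algorithms converge in probability to those of

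$$\beta_{t+1}=\operatorname{prox}_{\gamma_t,g}\big(\beta_t-\gamma_tV_{\mathcal D}(\beta_t)\big).\tag{3.3}$$

A point $\beta$ is fixed by (3.3) if and only if $-V_{\mathcal D}(\beta)\in\partial g(\beta)$.

### 3.3 Assumptions

**(A1)** The function $g$ is convex and lower semicontinuous. Its domain $\mathcal B$ is compact and has nonempty interior.

**(A2)** Each $\ell(\cdot,z)$ is convex and continuously differentiable on $\mathcal B$. Its gradient is bounded and Lipschitz there, uniformly in $z$.

We call $(\ell,\mathcal D)$ *admissible* if (A2) holds. Fix any $\beta^*\in\mathbb R^p$.

**Definition 1.** A vector field $v$ is *attainable* on $\mathcal B$ if there are an admissible model and constants $c,c'>0$ such that, for all $\beta\in\mathcal B$,

$$V_{\mathcal D}(\beta)=c\,v(\beta),\qquad L_{\mathcal D}(\beta)=c'\|\beta-\beta^*\|^2+\text{const}.$$

Mixing a model with the zero loss only rescales $c$ and $c'$. We may therefore also impose the moment conditions of Xie et al.

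Below, "smooth" means $C^\infty$ on $\mathbb R^p$, and $Dv$ is the Jacobian of $v$. The space $C^\infty$ carries the topology of locally uniform convergence of all derivatives.

## 4. DP SPGD with a General Truncation Rule

The relevant invariant of a rule is the closed convex cone

$$\mathcal M_\Psi=\{M\in\mathbb R^{p\times p}: a\mapsto M\Psi(a)\text{ is monotone}\}.$$

We call a matrix $A$ *strictly feasible* if $\operatorname{tr}(MA)>0$ for every nonzero $M\in\mathcal M_\Psi$.

**Theorem 1.** *Let $\Psi$ be any rule.*

*(a) For every admissible model and every $M\in\mathcal M_\Psi$, we have $\operatorname{div}(MV_{\mathcal D})\ge0$ as a distribution on the interior of $\mathcal B$.*

*(b) If $A$ is strictly feasible, there is a neighborhood $\mathcal U$ of zero in $C^\infty(\mathbb R^p;\mathbb R^p)$ such that $A\beta+u(\beta)$ is attainable on $\mathcal B$ for all $u\in\mathcal U$.*

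*(c) If $v$ is smooth and $Dv(\beta_0)$ is strictly feasible, then $v$ is attainable on a ball around $\beta_0$.*

Thus $\mathcal M_\Psi$ records what survives of convexity locally, up to the difference between strict and weak inequalities. Without truncation, the corresponding cone consists of all matrices with positive semidefinite symmetric part. It has dimension $p^2$, and (a) then says that the Jacobian is symmetric and positive semidefinite. The next theorem shows that boundedness removes most of this cone.

**Theorem 2.** *For every rule $\Psi$ there are invertible matrices $S,R$ such that*

$$\mathcal M_\Psi\subseteq\{S\operatorname{diag}(d)R:\ d\in[0,\infty)^p\}.\tag{4.4}$$

*If $\Psi$ is monotone, one can take $R=S^{-1}$. For given invertible $S,R$, equality holds in (4.4) if and only if*

$$R\Psi(a)=\big(\psi_j((S^\top a)_j)\big)_{j\le p}$$

*for some nondecreasing functions $\psi_1,\dots,\psi_p$.*

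**Remark 1.** For a coordinatewise rule, $\mathcal M_\Psi$ is the cone of nonnegative diagonal matrices, so the surviving inequalities are $\partial_jV_{\mathcal D,j}\ge0$. For an arbitrary rule, $v$ is attainable near $\beta_0$ whenever $R\,Dv(\beta_0)S$ has positive diagonal. In this sense no rule preserves more convexity than the Kamath and Holland rules.

Norm clipping preserves less. Its Jacobian at $\|a\|>C$ is a positive multiple of the projection onto $a^\perp$. Hence $M\in\mathcal M_\Psi$ requires $t(a+tw)^\top Mw\ge0$ for all $t\in\mathbb R$ and $w\perp a$. This forces $a^\top Mw=0$, so $M$ is a multiple of the identity.

**Corollary 1.** *For every rule there are linear coordinates $(\theta,r)\in\mathbb R^{p-1}\times\mathbb R$ on $\mathbb R^p$ with the following property. For every smooth vector field $u$ on $\mathbb R^{p-1}$ and all small $\eta>0$, the field $(\eta u(\theta),r)$ is attainable on all of $\mathcal B$.*

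Under the flow $\dot\beta=-V_{\mathcal D}(\beta)$, the coordinate $r$ decays while $\theta$ follows the prescribed system with time rescaled. No choice of rule therefore excludes multiple attractors when $p\ge2$, or periodic orbits when $p\ge3$.

## 5. DP SPGD via Robust Mean Estimation as a Game

For coordinatewise rules, the inequalities in Remark 1 have a direct meaning.

**Proposition 1.** *Let $V$ be the mean field of a coordinatewise rule, or the expected output of the Kamath estimator on a batch of independent records. Then $V_j$ is nondecreasing in $\beta_j$. If $g(\beta)=\sum_jg_j(\beta_j)$, the solutions of $-V(\beta)\in\partial g(\beta)$ are the Nash equilibria of the game in which player $j$ chooses $\beta_j$ and pays*

$$\int^{\beta_j}V_j(t,\beta_{-j})\,dt+g_j(\beta_j).$$

This includes the lasso penalty on a box. For the converse, let $U_1,\dots,U_p$ be any smooth costs with $\partial_j^2U_j>0$ on $\mathcal B$, and let

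$$v=(\partial_1U_1,\dots,\partial_pU_p)\tag{5.5}$$

be their pseudo-gradient. If $V=cv$, the fixed points for the regularizer $cg$ are the equilibria for the costs $U_j+g_j$.

### 5.1 The Kamath estimator

For this estimator the converse holds at every finite batch size, with the median included.

**Theorem 3.** *Fix $\varrho>0$, a batch size $m$, and a number of blocks $q$ dividing $m$. For $v$ in (5.5), there are $c,c'>0$ and an admissible model on $2p+2$ points with $L_{\mathcal D}(\beta)=c'\|\beta-\beta^*\|^2$ such that, at every $\beta\in\mathcal B$, the Kamath estimator applied to $m$ independent gradients has expectation $c\,v(\beta)$.*

### 5.2 The Holland estimator

The proof of Theorem 3 uses the flat parts of hard truncation. Multiplicative smoothing removes them, but the conclusion persists by Theorem 1.

**Theorem 4.** *For every coordinatewise rule, including the Holland rule with any $s,\nu>0$, the field (5.5) is attainable on $\mathcal B$.*

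**Remark 2.** The field

$$v(\beta)=\big(10(\beta_1-\beta_2),\ \beta_2-\beta_1(28-\beta_3),\ \tfrac83\beta_3-\beta_1\beta_2\big)$$

has the form (5.5). On any prescribed ball in $\mathbb R^3$, the mean flow of either estimator can thus be the Lorenz system, although the risk has condition number one.

## 6. Linear Regression with Heavy-Tailed Responses

So far the losses have been constructed for the purpose. We now fix $\ell(\beta,z)=\frac12(y-x^\top\beta)^2$ and a correctly specified model $y=x^\top\beta^*+e$, where $e$ is symmetric and independent of $x$. Gradients may be unbounded in this section. Every rule satisfies $V_{\mathcal D}(\beta^*)=0$, so truncation causes no bias at the truth.

### 6.1 Stability of the true coefficient vector

**Theorem 5.** *Let $e$ have an even, continuously differentiable density $f$ with $\int(1+|t|)|f'(t)|\,dt<\infty$.*

*(a) If $\Psi$ is radial and monotone, then for every design, $V_{\mathcal D}$ is the gradient of a convex function minimized at $\beta^*$.*

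*(b) If $\Psi$ is not radial, there is a design, uniform on $p$ linearly independent vectors, for which $DV_{\mathcal D}(\beta^*)$ has a negative eigenvalue.*

Part (a) is the Huberization argument of Song et al. (2021), included for comparison. Part (b) makes $\beta^*$ an unstable fixed point of the unpenalized iteration for every constant step size. It applies to both coordinatewise rules at every threshold, since a bounded nonzero $\psi$ cannot satisfy $\psi(2t)=2\psi(t)$ for all $t$. The condition on $f$ holds for Gaussian and Student errors, including the $t_2$ errors simulated by Xie et al.

### 6.2 The lasso

Take the Kamath rule with $\varrho=2$, and let $g(\beta)=\lambda\|\beta\|_1$ on $\mathcal B=[-1,1]^p$. We call $\beta\in\mathcal B$ an *$\alpha$-fixed point* if

$$\max_{b\in\mathcal B}\{\langle V_{\mathcal D}(\beta),\beta-b\rangle+g(\beta)-g(b)\}\le\alpha.\tag{6.6}$$

For $\alpha=0$, these are the fixed points of (3.3).

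**Theorem 6.** *Given a finitely supported rational design and rational $\lambda,\alpha>0$, finding an $\alpha$-fixed point is PPAD-hard. This holds even if $\beta^*\in\mathcal B$ has one nonzero entry, each covariate vector has two, $e$ is uniform on $\{-4,4\}$, and $1/\alpha$ is polynomially bounded in $p$.*

**Remark 3.** The mechanism is visible for $p=2$. Let $\beta^*=0$, $\lambda=0$ and $e=\pm4$, and let $x$ be uniform on $(1/7,1)$ and $(1,1/7)$. On $\mathcal B$,

$$V_{\mathcal D}(\beta)=\tfrac1{14}\big(\beta_1/7+\beta_2,\ \beta_1+\beta_2/7\big).$$

The truth is a saddle, and the corners $\pm(1,-1)$ are attracting fixed points.

## 7. Discussion

We have described the mean fields of truncated convex gradients locally for every rule, and globally for coordinatewise rules. Over all convex losses, coordinatewise truncation retains as much structure as any rule can, and what it retains is a convex game. For least squares, only radial rules can be stable for all designs.

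These results hold for each threshold, with instances that depend on the threshold. They do not contradict risk bounds in which the threshold grows with the sample size. Our constant $c$ may be small, and we have not determined the sample size at which the mean field dominates the noise. It also remains open to describe the attainable fields globally for a general rule. Finally, methods with memory, such as error feedback, fall outside our definition of a rule and may avoid these effects.

## Supplementary Materials

### S1. Technical lemmas

The letter $\pi$ denotes a smooth, compactly supported probability density on $\mathbb R^p$. Put

$$\Psi_\pi(y)=\int\Psi(a+y)\pi(a)\,da,\qquad J_\pi=D\Psi_\pi(0)=-\int\Psi(a)\nabla\pi(a)^\top da.$$

Let $\mathcal P$ be the set of positive multiples of pairs $(V_{\mathcal D},\nabla L_{\mathcal D})$ from admissible models, viewed as fields on $\mathcal B$. Mixing models shows that $\mathcal P$ is a convex cone. A field $v$ is attainable exactly when $(v,\Lambda(\beta-\beta^*))\in\mathcal P$ for some $\Lambda>0$. In particular, sums of attainable fields are attainable.

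**Lemma 1.** *(a) Every pair of constant fields lies in $\mathcal P$.*

*(b) Let $\varphi(\beta)=\frac12\beta^\top H\beta+\chi(\beta)$, where $H\succ0$ and $\chi(\beta)=\int\hat\chi(\omega)e^{i\omega^\top\beta}d\omega$ is real, smooth and compactly supported. If $\Sigma=\int|\hat\chi(\omega)|\omega\omega^\top d\omega\preceq H$, then $(J_\pi\nabla\varphi,\nabla\varphi)\in\mathcal P$ for every $\pi$.*

*Proof.* (a) The loss $a^\top\beta$ gives the pair $(\Psi(a),a)$. These pairs form a symmetric set, so $\mathcal P$ contains their span. Suppose $w^\top\Psi(a)+w'^\top a=0$ for all $a$. Boundedness gives $w'=0$, and the expansion at zero gives $w=0$. The span is therefore $\mathbb R^{2p}$.

(b) We first treat a field $\xi F(\xi^\top\beta)$, where $\|\xi\|=1$ and $F$ is nondecreasing and 2-Lipschitz with $F(0)=0$. Let $r_0=\max_{\mathcal B}\|\beta\|$. Let $O$ be an open ball centered at zero that contains the support of $\pi$, and let $|O|$ be its volume. Choose $\eta>0$ with $2r_0\eta|O|\sup\|\nabla\pi\|\le1/2$. For $|s|\le2r_0\eta$, define

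$$T_s(a)=a-s|O|\pi(a)\xi.$$

This is the identity minus a smooth $\frac12$-Lipschitz map, so it is a diffeomorphism. It fixes the complement of $O$ and hence maps $O$ onto itself. If $z$ is uniform on $O$, then $T_s^{-1}(z)$ has density

$$|O|^{-1}1_O-s\,\xi^\top\nabla\pi.$$

Since $\Psi$ is odd,

$$\mathbb E\,\Psi(T_s^{-1}z)=sJ_\pi\xi,\qquad \mathbb E\,T_s^{-1}z=s\xi.\tag{S.1}$$

Write $T_s^{-1}(z)=z+\tau(s,z)\xi$. Differentiating $\tau=s|O|\pi(z+\tau\xi)$ gives

$$\partial_s\tau=\frac{|O|\pi}{1-s|O|\xi^\top\nabla\pi}\in\big[0,\ 2|O|\sup\pi\big].$$

Hence the loss

$$\ell(\beta,z)=z^\top\beta+\int_0^{\xi^\top\beta}\tau(\eta F(t),z)\,dt$$

is convex on $\mathcal B$. Its gradient is $T^{-1}_{\eta F(\xi^\top\beta)}(z)$, which is bounded and Lipschitz uniformly in $z$, $\xi$ and $F$. By (S.1), this model gives exactly the pair $\eta F(\xi^\top\beta)(J_\pi\xi,\xi)$. The constant $\eta$ does not depend on $(\xi,F)$.

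Now write $\chi(\beta)=\int|\hat\chi(\omega)|\cos(\omega^\top\beta+\theta_\omega)d\omega$. Put $\xi_\omega=\omega/\|\omega\|$ and

$$F_\omega(t)=t-\{\sin(\|\omega\|t+\theta_\omega)-\sin\theta_\omega\}/\|\omega\|.$$

Each $F_\omega$ is of the type above, and

$$\nabla\varphi(\beta)-\nabla\varphi(0)=(H-\Sigma)\beta+\int|\hat\chi(\omega)|\,\|\omega\|^2\,\xi_\omega F_\omega(\xi_\omega^\top\beta)\,d\omega.$$

By the spectral theorem, the first term is a nonnegative combination of fields $\xi\xi^\top\beta$. The right side is thus an integral of fields $\xi F(\xi^\top\beta)$ against a finite positive measure. Draw $(\xi,F)$ from the normalized measure, use the loss just constructed, and restore the constants by (a). ∎

**Lemma 2.** *Let $\mathcal J$ be the convex cone of finite sums $\sum_iJ_{\pi_i}H_i$ with $H_i\succ0$.*

*(a) We have $M\in\mathcal M_\Psi$ if and only if $\operatorname{tr}(MA)\ge0$ for all $A\in\mathcal J$. Every strictly feasible matrix is interior to $\mathcal J$.*

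*(b) There are $\xi$ and $\pi_1,\dots,\pi_p$ such that $J_{\pi_1}\xi,\dots,J_{\pi_p}\xi$ are linearly independent.*

*Proof.* (a) The map $M\Psi$ is monotone if and only if every $M\Psi_\pi$ is. Every value of $D\Psi_\pi$ equals $J_{\pi'}$ for a translate $\pi'$ of $\pi$. So monotonicity is equivalent to $\xi^\top MJ_\pi\xi\ge0$ for all $\xi$ and $\pi$, which is the stated trace condition. If $A$ is not interior to $\mathcal J$, separation gives $M\ne0$ with $\operatorname{tr}(M\,\cdot)\ge0$ on $\mathcal J$ and $\operatorname{tr}(MA)\le0$. Then $A$ is not strictly feasible.

(b) For $\omega\ne0$, let $Z_\omega$ be the subspace of vectors $w$ for which the distributional Fourier transform of $w^\top\Psi$ vanishes near $\omega$. If $w$ lies in every $Z_\omega$, then $w^\top\Psi$ is a bounded polynomial. It is then constant, so $w=0$. By finite dimensionality, finitely many subspaces $Z_{\omega_i}$ already intersect in $\{0\}$.

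Choose $\xi$ with $\xi^\top\omega_i\ne0$ for all $i$. If $w^\top J_\pi\xi=0$ for all $\pi$, then $\partial_\xi(w^\top\Psi)=0$ as a distribution. The Fourier transform of $w^\top\Psi$ is then supported in $\xi^\perp$, so $w\in\bigcap_iZ_{\omega_i}=\{0\}$. Hence the vectors $J_\pi\xi$ span $\mathbb R^p$. ∎

### S2. Proof of Theorem 1

(a) The map $G=\nabla\ell(\cdot,z)$ is Lipschitz, and $DG$ is symmetric positive semidefinite almost everywhere. Therefore

$$\operatorname{div}(M\Psi_\pi\circ G)=\operatorname{tr}\{M\,D\Psi_\pi(G)\,DG\}\ge0$$

almost everywhere, and also as a distribution. Let $\pi$ shrink to a point mass at zero, and then integrate over $z$.

(b) Write $J_i=J_{\pi_i}$. By Lemma 2(a), $\mathcal J$ spans $\mathbb R^{p\times p}$. Extend the list in Lemma 2(b) until the map $(H_i)\mapsto\sum_iJ_iH_i$, defined on tuples of symmetric matrices, is onto. For small $t>0$ we have $A-t\sum_iJ_i\in\mathcal J$. Appending the terms of a representation of this matrix gives

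$$A=\sum_{i=1}^NJ_iH_i,\qquad H_i\succ0,$$

and the map remains onto. Fix $\Lambda$ with $\Lambda I\succ\sum_iH_i$.

Let $\pi_0(a)=r^{-p}\pi_1(a/r)$. Since $\Psi$ is bounded, $J_0=O(1/r)$. By surjectivity, the equation $\sum_{i\ge1}(J_i-J_0)H_i'=A-\Lambda J_0$ has symmetric solutions with $H_i'\to H_i$ as $r\to\infty$. Put $H_0'=\Lambda I-\sum_{i\ge1}H_i'$. For a fixed large $r$, all $H_i'$ are positive definite, and

$$\sum_{i=0}^NJ_iH_i'=A,\qquad\sum_{i=0}^NH_i'=\Lambda I.\tag{S.2}$$

For large $r$, the determinant of $P(\xi)=[(J_1-J_0)\xi,\dots,(J_p-J_0)\xi]$ is also a nonzero polynomial in $\xi$.

The Malgrange–Ehrenpreis theorem states that every nonzero differential operator with constant coefficients has a distributional fundamental solution (Hörmander, 1990, Theorem 7.3.10). Take a real distribution $E$ with $\det P(\partial)E=\delta_0$, and a smooth, compactly supported cutoff $\kappa$ equal to one near $\mathcal B$. Define

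$$(\chi_1,\dots,\chi_p)^\top=\kappa\cdot\operatorname{adj}P(\partial)\{E*(\kappa u)\}.$$

Then $\sum_{i=1}^p(J_i-J_0)\nabla\chi_i=u$ on $\mathcal B$. Set $\chi_0=-\sum_{i=1}^p\chi_i$, and $\chi_i=0$ for $i>p$.

The $\chi_i$ are supported in a fixed compact set and depend continuously and linearly on $u$ in $C^\infty$. Hence $\int|\hat\chi_i|\|\omega\|^2d\omega\to0$ as $u\to0$. For $u$ in a neighborhood of zero, Lemma 1(b) therefore applies to each $\varphi_i=\frac12\beta^\top H_i'\beta+\chi_i$. By (S.2),

$$\sum_{i=0}^N(J_i\nabla\varphi_i,\nabla\varphi_i)=(A\beta+u,\ \Lambda\beta)\in\mathcal P.$$

Adding the constant pair $(0,-\Lambda\beta^*)$ proves (b).

(c) As $r\to0$, the field $\{v(\beta_0+r\beta)-v(\beta_0)\}/r$ tends to $Dv(\beta_0)\beta$ in $C^\infty$. By (b), it is attainable on the unit ball for small $r$. Replace the loss by $r\ell((\beta-\beta_0)/r,z)$ and adjust the constants by Lemma 1(a). ∎

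### S3. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Write $\mathcal M=\mathcal M_\Psi$. The inclusion is trivial if $\mathcal M=\{0\}$, so assume otherwise in Steps 1–3.

*Step 1: an identity at infinity.* The function $h(\zeta)=\sup_a\zeta^\top\Psi(a)$ is a norm. For each $\xi$, fix a limit point $k_\xi$ of $\Psi(t\xi)$ as $t\to\infty$. Then $\zeta^\top k_\xi\le h(\zeta)$ for all $\zeta$. For $M\in\mathcal M$, divide

$$\langle M\Psi(t\xi)-M\Psi(a),\,t\xi-a\rangle\ge0$$

by $t$, pass to the limit, and take the supremum over $a$. This gives

$$\xi^\top Mk_\xi=h(M^\top\xi).\tag{S.3}$$

In particular, $M\mapsto h(M^\top\xi)$ is additive on $\mathcal M$.

*Step 2: reduction to a subspace.* The expansion of $\Psi$ at zero gives $a^\top Ma\ge0$ for all $a$ and $M\in\mathcal M$. It follows that $\ker M=\ker M^\top$.

Take $M_0$ in the relative interior of $\mathcal M$. For each $M\in\mathcal M$, some $t>0$ has $M_0-tM\in\mathcal M$. Additivity gives $t\,h(M^\top\xi)\le h(M_0^\top\xi)$, so $\ker M_0\subseteq\ker M$. Thus every $M\in\mathcal M$ vanishes on $\ker M_0$ and maps $X=(\ker M_0)^\perp$ into itself, and $M_0$ is invertible on $X$.

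On $X$, define the cone $\mathcal N=\mathcal MM_0^{-1}$, which contains $I$, and the norm $h_0(\zeta)=h(M_0^\top\zeta)$.

*Step 3: simultaneous diagonalization.* By (S.3), $M_0k_\xi$ is a subgradient of $h_0$ at $N^\top\xi$ for every $\xi\in X$ and $N\in\mathcal N$. Since $h_0$ is differentiable almost everywhere, every invertible $N\in\mathcal N$ belongs to

$$\mathcal G=\{N\text{ invertible on }X:\ \nabla h_0(N^\top\xi)=\nabla h_0(\xi)\text{ for almost every }\xi\}.$$

This set is closed under products.

For a norm $h'$ on $X$, let $B(h')=\mathbb E[\nabla h'(Z)Z^\top]$, where $Z$ is standard Gaussian on $X$. This matrix is the Hessian of $\zeta\mapsto\mathbb Eh'(\zeta+Z)$ at zero, so it is symmetric. It is also positive definite. Indeed, for a unit vector $\zeta$, the derivative $\partial_\zeta h'$ is nondecreasing and nonconstant on every line parallel to $\zeta$. Its covariance with $\zeta^\top Z$ is therefore positive.

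Put $B=B(h_0)$. For $N\in\mathcal G$ we have $\nabla(h_0\circ N^\top)=N\nabla h_0$ almost everywhere, so $NB=B(h_0\circ N^\top)$. Hence the matrices $B^{-1/2}NB^{1/2}$, $N\in\mathcal G$, are symmetric and positive definite. They are closed under products, and two symmetric matrices with a symmetric product commute. So $\mathcal G$ has a common eigenbasis, with positive eigenvalues.

Each $N\in\mathcal N$ is a limit of invertible matrices $N+tI\in\mathcal N$. It is therefore diagonal in this basis, with nonnegative entries. Let the columns of $S$ be this basis followed by a basis of $X^\perp$. Put $R=S^{-1}(M_0+P_{X^\perp})$, where $P_{X^\perp}$ is the orthogonal projection. This proves (4.4).

If $\Psi$ is monotone, then $I=S\operatorname{diag}(d)R$ for some $d$ with positive entries. Rescaling the rows of $R$ gives $R=S^{-1}$.

*Step 4: equality.* Let $s_j$ be the columns of $S$ and $r_j^\top$ the rows of $R$. The condition $s_jr_j^\top\in\mathcal M$ reads

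$$s_j^\top(a-b)\cdot r_j^\top\{\Psi(a)-\Psi(b)\}\ge0\quad\text{for all }a,b.$$

By continuity, this holds exactly when $r_j^\top\Psi(a)$ is a nondecreasing function of $s_j^\top a$. So equality in (4.4) implies the stated form.

Conversely, that form puts all $s_jr_j^\top$ in $\mathcal M$. Since $\dim\mathcal M\le p$, every $M\in\mathcal M$ equals $\sum_jd_js_jr_j^\top$ for some real $d_j$. Each $\psi_j$ is nonconstant, so varying only the coordinate $s_j^\top a$ shows that $d_j\ge0$. ∎

*Proof of Corollary 1.* Choose $\xi$ such that $S^\top\xi$ has no zero entry, and let $w=R^{-1}S^\top\xi+t\xi$ with $t\ge0$. For nonzero $M=S\operatorname{diag}(d)R\in\mathcal M$,

$$\operatorname{tr}(Mw\xi^\top)=\sum_jd_j(S^\top\xi)_j^2+t\,\xi^\top M\xi>0.$$

Take $t$ large enough that $\xi^\top w>0$, and rescale $w$ so that $\xi^\top w=1$. Then $A=w\xi^\top$ is a strictly feasible projection of rank one. In coordinates adapted to $\xi^\perp\oplus\mathbb Rw$, it is the map $(\theta,r)\mapsto(0,r)$. Apply Theorem 1(b) to the perturbation $(\eta u(\theta),0)$. ∎

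### S4. Proofs for Section 5

*Proof of Proposition 1.* Convexity makes $\partial_j\ell$ nondecreasing in $\beta_j$. This property is preserved by $\psi$, means, medians and expectations. Each player's cost is therefore convex in that player's variable. Its optimality condition is $-V_j(\beta)\in\partial g_j(\beta_j)$, and these conditions together say that $-V(\beta)\in\partial g(\beta)$. ∎

Both remaining proofs use the potentials

$$\varphi_j=U_j+\Lambda_0\|\beta_{-j}\|^2\quad(1\le j\le p),\qquad\varphi_0=\Lambda\|\beta-\beta^*\|^2-\sum_{j=1}^p\varphi_j.\tag{S.4}$$

By a Schur complement and compactness, $\varphi_1,\dots,\varphi_p$ are convex on $\mathcal B$ for large $\Lambda_0$. Then $\varphi_0$ is convex on $\mathcal B$ for large $\Lambda$. Moreover, $\partial_j\varphi_j=\partial_jU_j$.

*Proof of Theorem 3.* Give equal probability to the $2p+2$ losses

$$\eta\varphi_j(\beta)\pm\varrho\sum_{k\in\{1,\dots,p\}\setminus\{j\}}\beta_k,\qquad0\le j\le p.$$

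The risk is $\eta\Lambda\|\beta-\beta^*\|^2/(p+1)$. For small $\eta>0$, coordinate $k$ of the truncated gradient equals $\eta v_k(\beta)$ if $j=k$, and $\pm\varrho/2$ otherwise.

The privacy noise has mean zero, so coordinate $k$ of the expected output is $G(\eta v_k(\beta))$. Here $G(t)$ is the expected median of block means when each entry equals $t$ with probability $1/(p+1)$ and is otherwise uniform on $\{\pm\varrho/2\}$. The function $G$ is odd. It is a finite mixture of continuous, nondecreasing, piecewise linear functions, one of which is $t\mapsto t$. Hence $G(t)=c_0t$ near zero for some $c_0>0$. Decreasing $\eta$ if necessary gives the result with $c=c_0\eta$. ∎

*Proof of Theorem 4.* Choose $\mu>0$ with $\partial_j^2U_j>\mu$ on $\mathcal B$ for all $j$. Form (S.4) from the costs $U_j-\mu\beta_j^2/2$, so that $\partial_j\varphi_j=v_j-\mu\beta_j$. By Theorem 2, $\mu I$ is strictly feasible. Let $\mathcal U$ be the neighborhood given by Theorem 1(b).

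For even densities $\pi_0,\dots,\pi_p$, take the loss $a^\top\beta+\eta\varphi_j(\beta)$, with $j$ uniform and $a\sim\pi_j$. This model shows that the smooth field

$$v_\eta=\eta^{-1}\sum_{j=0}^p\Psi_{\pi_j}(\eta\nabla\varphi_j)$$

is attainable. Since $\Psi_{\pi_j}(0)=0$, it tends to $\sum_jJ_{\pi_j}\nabla\varphi_j$ in $C^\infty$ as $\eta\to0$.

Let $b$ be an even, smooth, compactly supported density on $\mathbb R$. Take $\pi_j$ to be a product of rescaled copies of $b$, with width $1/r$ in coordinate $j$ and width $r$ in the others. For $j=0$, all widths are $r$. Then $J_{\pi_j}$ is diagonal, and a coordinate of width $w$ contributes the entry

$$-w^{-1}\int\psi(wt)b'(t)\,dt.$$

This tends to $1$ as $w\to0$ and to $0$ as $w\to\infty$. Therefore $\sum_jJ_{\pi_j}\nabla\varphi_j\to v-\mu\beta$ in $C^\infty$ as $r\to\infty$.

Choose $r$ and then $\eta$ so that $u=v-\mu\beta-v_\eta\in\mathcal U$. Then $v=v_\eta+(\mu\beta+u)$ is a sum of two attainable fields. ∎

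### S5. Proofs for Section 6

*Proof of Theorem 5.* (a) Write $\Psi(tx)=\psi_x(t)x$, with $\psi_x$ nondecreasing and $\psi_0=0$. Then $V_{\mathcal D}$ is the gradient of the convex function

$$\beta\mapsto\mathbb E\int_0^{x^\top(\beta-\beta^*)}\psi_x(t-e)\,dt,$$

and it vanishes at $\beta^*$.

(b) Conditionally on $x$, the mean field is $\int\Psi(tx)f(t-x^\top(\beta-\beta^*))dt$. Since $f'$ is integrable, a finite design gives

$$DV_{\mathcal D}(\beta^*)=\mathbb E[w(x)x^\top],\qquad w(x)=-2\int_0^\infty\Psi(tx)f'(t)\,dt.$$

We have $\|\Psi(a)\|\le K\min\{\|a\|,1\}$ for some $K$, and $\int_{\mathbb R} tf'(t)dt=-1$. Dominated convergence therefore gives $w(\eta x)/\eta\to x$ as $\eta\to0$.

Since $\Psi$ is not radial, there are $x$ and $\zeta\perp x$ such that $\chi(t)=\zeta^\top\Psi(tx)$ is not identically zero on $(0,\infty)$. For $0<\operatorname{Re}s<1$, Fubini's theorem gives

$$\int_0^\infty r^{-s-1}\zeta^\top w(rx)\,dr=-2\int_0^\infty t^{-s-1}\chi(t)\,dt\int_0^\infty t^sf'(t)\,dt.$$

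Both factors on the right are analytic in this strip. By uniqueness of the Mellin transform, neither vanishes identically, and so their product does not. Hence some $x_1=rx$ has $\zeta^\top w(x_1)\ne0$. The vectors $x_1$ and $w(x_1)$ are then linearly independent.

Choose a linear functional that is positive at $x_1$ and negative at $w(x_1)$, and a basis $u_2,\dots,u_p$ of its kernel. For the uniform design on $x_1,\eta u_2,\dots,\eta u_p$,

$$p^p\eta^{-2(p-1)}\det DV_{\mathcal D}(\beta^*)\ \longrightarrow\ \det[w(x_1),u_2,\dots,u_p]\,\det[x_1,u_2,\dots,u_p]<0$$

as $\eta\to0$. A real matrix with negative determinant has a negative eigenvalue. ∎

*Proof of Theorem 6.* Rubinstein (2018) proves that, for some constant $\varepsilon_0>0$, it is PPAD-hard to find an $\varepsilon_0$-approximate Nash equilibrium of a polymatrix game with degree three, bounded payoffs and two actions per player. We may take $\varepsilon_0$ rational.

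Consider such a game with $p-1$ players, and parametrize mixed strategies by $\beta_j\in[-1,1]$. Player $j$'s regret is $\max_{|b|\le1}v_j(\beta)(\beta_j-b)$, for an affine function

$$v_j(\beta)=\sum_{k<p}a_{jk}\beta_k-a_{jp},\qquad a_{jj}=0.$$

Let $W=\sum_{j<p}\sum_{k\le p}|a_{jk}|=O(p)$, which we may assume positive. Set

$$t=\min\{1/7,\ \varepsilon_0/(8W)\},\quad c=t/W,\quad\lambda=c\varepsilon_0/4,\quad\alpha=\lambda t.$$

Let $\mathbf e_1,\dots,\mathbf e_p$ be the standard basis, and put $\beta^*=\mathbf e_p$. With probability $|a_{jk}|/W$, take $x=t\mathbf e_j+\operatorname{sign}(a_{jk})\mathbf e_k$.

For this $x$ and $\beta\in\mathcal B$, the number $r=x^\top(\beta-\beta^*)$ satisfies $|r|\le3$. Hence $1\le|r-e|\le7$. Coordinate $j$ of the gradient $(r-e)x$ is not truncated and has mean $tr$. Coordinate $k$ is truncated to $-\operatorname{sign}(a_{jk}e)$ and has mean zero. Writing $V=V_{\mathcal D}$, we obtain $V_p=0$ and, for $j<p$,

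$$V_j(\beta)/c=v_j(\beta)+a_{jp}\beta_p+t\beta_j\sum_k|a_{jk}|.$$

The left side of (6.6) is a sum of $p$ nonnegative coordinate terms. At an $\alpha$-fixed point, each is therefore at most $\alpha$. The last term equals $\lambda|\beta_p|$, so $|\beta_p|\le t$. It follows that $|V_j/c-v_j|\le2tW\le\varepsilon_0/4$ for $j<p$.

The $j$th term gives $V_j(\beta)(\beta_j-b)\le\alpha+\lambda$ for all $|b|\le1$. Thus

$$v_j(\beta)(\beta_j-b)\le(\alpha+\lambda)/c+\varepsilon_0/2\le\varepsilon_0.$$

The first $p-1$ coordinates form an $\varepsilon_0$-approximate equilibrium. The reduction takes polynomial time, and $1/\alpha=O(p^3)$. ∎

## References

Altschuler, J. M. and Talwar, K. (2022). Privacy of noisy stochastic gradient descent: More iterations without more privacy loss. arXiv:2205.13710.

Asi, H., Liu, D. and Tian, K. (2024). Private stochastic convex optimization with heavy tails: Near-optimality from simple reductions. arXiv:2406.02789.

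Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* **39**.

Catoni, O. and Giulini, I. (2017). Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747.

Chen, X., Wu, Z. S. and Hong, M. (2020). Understanding gradient clipping in private SGD: A geometric perspective. arXiv:2006.15429.

Chien, E. and Li, P. (2024). Convergent privacy loss of Noisy-SGD without convexity and smoothness. arXiv:2410.01068.

Holland, M. J. (2019). Robust descent using smoothed multiplicative noise. *AISTATS*.

Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer.

Kamath, G., Singhal, V. and Ullman, J. (2020). Private mean estimation of heavy-tailed distributions. *COLT*.

Koloskova, A., Hendrikx, H. and Stich, S. U. (2023). Revisiting gradient clipping: Stochastic bias and tight convergence guarantees. arXiv:2305.01588.

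Lowy, A. (2026). Optimal rates for pure ε-differentially private stochastic convex optimization with heavy tails. arXiv:2604.06492.

Rosen, J. B. (1965). Existence and uniqueness of equilibrium points for concave n-person games. *Econometrica* **33**.

Rubinstein, A. (2018). Inapproximability of Nash equilibrium. *SIAM J. Comput.* **47**.

Sethares, W. A., Mareels, I. M. Y., Anderson, B. D. O., Johnson, C. R. and Bitmead, R. R. (1988). Excitation conditions for signed regressor least mean squares adaptation. *IEEE Trans. Circuits Syst.* **35**.

Smale, S. (1976). On the differential equations of species in competition. *J. Math. Biol.* **3**.

Song, S., Steinke, T., Thakkar, O. and Thakurta, A. (2021). Evading curse of dimensionality in unconstrained private GLMs via private gradient descent. arXiv:2006.06783.

Xie, H., Pietrosanu, M., Liu, Y., Tu, W., Jiang, B. and Kong, L. Differentially private regularized stochastic convex optimization with heavy-tailed data. *Statistica Sinica*, doi:10.5705/ss.202022.0282.
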